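# The Optimal Competitive Ratio of the MaxGap Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MaxGap-bandit problem of Katariya, Tripathy and Nowak, a learner samples $K$ arms and must split them at the largest gap between adjacent means, with error probability at most $\delta$. We compare the learner, on each Gaussian instance, with the best $\delta$-correct algorithm designed for that instance's set of means. Suppose the largest gap is at most $1$ and exceeds the second largest by at least $\epsilon$, where $\epsilon\le K^{-2}$. For all $K\ge3$ and $\delta\le0.1$, we show that the best possible worst-case ratio of expected sample counts is
$$\Theta\left(\log\Big(2+\frac{K}{\log(1/\delta)}\Big)+\frac{\log\log(1/\epsilon)}{\log(1/\delta)}\right).$$
A single algorithm that knows only $K$ and $\delta$ attains this ratio. On simple instances it improves the original sample complexity bound by a factor of order $K$.

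## 1 Introduction

Suppose that $K$ items have scores which can be observed only through noisy samples. We wish to split the items into a high group and a low group without fixing a threshold or a group size in advance. Katariya, Tripathy and Nowak [1] proposed cutting at the largest gap between adjacent means. Their main theorem bounds the number of samples by a sum of per-arm hardness terms, and they essentially match it on a four-arm instance.

For an example, take one arm at $0$, one at $1$, and a crowd of arms near $2$. To show that the first gap is the largest, it is enough to exhibit one crowd arm below $2$. If many arms lie slightly below $2$, one should measure a few arms precisely. If a few lie well below $2$, one should measure many arms coarsely. A learner who knows the set of means can choose the right plan, while other learners must hedge. We determine the worst-case cost of this ignorance, over all arrangements of the means, up to an absolute constant.

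### 1.1 Notation and Problem Statement

There are $K\ge3$ arms, and arm $a$ yields independent $\mathcal N(\mu_a,1)$ samples. An *instance* is a vector $\mu\in\mathbb R^K$ with a unique largest gap $(p,q)$ between adjacent means. Put $\Delta=q-p$. The correct answer is the pair $C_1=\{a:\mu_a\ge q\}$, $C_2=\{a:\mu_a\le p\}$. The *margin* $\epsilon(\mu)$ is $\Delta$ minus the second largest gap. Throughout, $0<\delta\le0.1$ and
$$L=\log(1/\delta),\qquad \kappa=2+K/L .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and errs with probability at most $\delta$. Let $T_a$ count its samples of arm $a$, and let $\tau=\sum_aT_a$. We use the order-oblivious benchmark of Chen and Li [5],
$$\mathrm{OPT}(\mu,\delta)=\inf_{\mathcal A\ \delta\text{-correct}}\ \frac1{K!}\sum_{\sigma}\mathbb E_{\sigma\mu}[\tau_{\mathcal A}],$$
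where $\sigma$ ranges over relabelings of the arms. The algorithm in this infimum may be tailored to $\mu$. The optimal competitive ratio is
$$\mathrm{CR}(K,\delta,\epsilon)=\inf_{\mathcal A\ \delta\text{-correct}}\ \sup_{\mu:\ \Delta\le1,\ \epsilon(\mu)\ge\epsilon}\frac{\mathbb E_\mu[\tau_{\mathcal A}]}{\mathrm{OPT}(\mu,\delta)} .$$

### 1.2 Comparison to MaxGapElim and MaxGapUCB

Theorem 2 of [1] gives the high-probability bound $O(\sum_a\gamma_a^{-2}\log(K/\delta\gamma_a))$, where the sum omits the two arms that form the largest gap. Here $\gamma_a=\min(\gamma_a^l,\gamma_a^r)$, with
$$\gamma_a^l=\max_{j:\,0<\mu_a-\mu_j<\Delta}\min\{\mu_a-\mu_j,\ \Delta-(\mu_a-\mu_j)\}.$$
The quantity $\gamma_a^r$ is symmetric, and an empty maximum is $\infty$.

For $1\le m\le K-2$ and $0<\theta\le1/K$, let $\mu^{m,\theta}$ have one mean at $0$, one at $1$, $m$ means at $2-\theta$, and the rest at $2$. Appendix A shows that
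$$\mathrm{OPT}(\mu^{m,\theta},\delta)\le C(K/m+L)\,\theta^{-2}.\tag{1}$$
For $m=K-2$, every crowd arm has $\gamma_a=\theta$, so the bound of [1] is of order $K\theta^{-2}\log(K/\delta\theta)$. Ours is $O(\theta^{-2}(L\log\kappa+\log\log(1/\theta)))$. At fixed $\delta$ this is smaller by a factor of order at least $K$.

### 1.3 Summary of Main Results and Paper Organization

Sections 3 and 4 describe a new algorithm, MaxGapRace. Section 5 bounds its cost in terms of $\mathrm{OPT}$ on every instance with $\Delta\le1$. Section 6 shows that no algorithm has a ratio of smaller order. Together they give, for $\epsilon\le K^{-2}$,
$$\mathrm{CR}(K,\delta,\epsilon)=\Theta\Big(\log\kappa+\frac{\log\log(1/\epsilon)}{L}\Big).\tag{2}$$
At fixed confidence the ratio is $\Theta(\log K+\log\log(1/\epsilon))$. It is bounded exactly when $L=\Omega(K+\log\log(1/\epsilon))$. All proofs are in the appendices.

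## 2 Related Work

The closest work is [1], from which we take the problem and the idea of sampling where an upper bound on the gap is largest. Chandran, Reddy and Bhashyam [2] study single-linkage bandit clustering, which contains MaxGap. Their tracking algorithm, in the style of [3], is optimal as $\delta\to0$ with the instance fixed. That limit does not see the ratio (2). The general identification algorithm of Chen et al. [4] is non-asymptotic, but its overhead is polynomial in $K$.

For best-arm identification, Aronow, Kallus and Lopatto [6] and Yao, Zhao and Zhou [7] recently proved the conjectures of [5]. There, one algorithm attains $O(\mathrm{OPT})$ plus an additive iterated-logarithm term, whose necessity goes back to Farrell [8]. We show that no such guarantee exists for MaxGap. Our iterated-logarithm lower bound uses the standard argument with disjoint ranges of sample counts, as in [6].

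Refuting a single rival gap resembles finding an arm above a threshold. For that problem, Katz-Samuels and Jamieson [10] use random subsets of arms, and Li and Cheung [11] give bounds that match up to polylogarithmic factors. Our function $H$ is an analogue of the complexity in [11]. Lemma 4 refines the arm-swapping arguments of [9, 11]. In MaxGap, up to order $K$ such searches share their samples, and we must account for this without losing another logarithm.

Our tournament combines the schedules of sequential halving [12, 13] and median elimination [14]. The charging argument in Appendix D.6 is in the spirit of greedy covering [15]. Lemma 6 uses the second-moment method of sparse detection [16].

## 3 The MaxGapRace Algorithm

The algorithm makes independent *attempts* with budgets $B=2^j$, for $j=\lceil\log_2K\rceil,\lceil\log_2K\rceil+1,\dots$, until one returns an answer. Certified intervals, the gap bound $\mathtt U\Delta$, the routine Sweep and the stopping rule are defined in Section 4. Levels $s$ and step budgets $b$ are powers of two, as is the large absolute constant $C_0$.

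To ensure termination on every instance, we alternate samples with a $\delta/2$-correct *companion* and return the first answer. Uniform sampling with anytime confidence intervals and the same stopping rule will do. Any other $\delta/2$-correct algorithm may be used instead, and its guarantees then carry over within a factor of two.

### 3.1 Local Search

Each attempt gives the arms independent uniform *priorities* $u_a\in[0,1]$. It also keeps *rough estimates*: $\hat\mu_a(s)$ is the average of the first $\lceil C_0\log\kappa\cdot\max(s^{-2},B/K)\rceil$ samples in a stream reserved for arm $a$. Estimates with $s^{-2}\le B/K$ coincide and are computed at the start. Every other estimate is *bought* at price $s^{-2}$ when first needed, and then stored.

Arm $a$ *passes* $(z,s)$ if $|\hat\mu_a(s')-z|\le2s'$ for $s'=16,8,\dots,s$. The conditions are checked in this order until one fails.

**Knockout$(S,x,b)$.**
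1. Draw $n_0=C_0\min(b,2^{\lceil\log_2K\rceil})$ players uniformly from $S$, with replacement, and place them in a fixed bracket. Put $L'=\min(L,n_0)$.
2. In a round with $n$ players, sample each one $\lceil C_0b/\sqrt{n\max(n,L')}\rceil$ times afresh. In each pair, the player whose average is closer to $x$ advances.
3. Return the last player.

**Step$(z,s,b)$.**
1. Test the arms at $(z,s)$ in order of increasing priority. Halt when $bs^2$ arms have passed, or before the purchases of this step would exceed $b$. Let $S$ be the set of arms that passed.
2. If $S\neq\emptyset$, run Knockout$(S,x,b)$ five times for each $x\in\{z-s/500,\ z,\ z+s/500\}$. Form a certified interval of price $b$ for each winner.

A *task* $(z,s)$ has a budget $b$, initially $2\max(1,s^{-2})$. To *advance* it is to run Step$(z,s,b)$ and then double $b$.

### 3.2 One Attempt

1. **Range.** Run Sweep$(+\infty)$ and Sweep$(-\infty)$. Let $\alpha_+$ be the maximum, over arms, of the arm's smallest upper endpoint. Define $\alpha_-$ symmetrically. Give up if $\alpha_-\ge\alpha_+$.
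2. **Scale.** For $s=1,\frac12,\frac14,\dots$ and each $z\in s\mathbb Z\cap[\alpha_-,\alpha_+]$, advance the task $(z,s)$ until some certified interval lies in $[z-2s,z+2s]$. Leave this stage when the next step would take its total budget above $B$. Put $s_*=16s$ for the current $s$.
3. **Race.** Divide $\mathbb R$ into closed *cells* at the multiples of $s_*/1000$. Each cell $Z$ meeting $[\alpha_-,\alpha_+]$ gets a new task $(z,s_*)$, where $z$ is its center. The cell is *live* while its budget is at most $B$. Repeatedly advance the live cell with the largest $\max_{y\in Z}\mathtt U\Delta(y)$. After a step of budget $B$, run Sweep$(z)$. Leave when no cell is live, or when the next step would take the total step budget of this stage above $10^4B$.
4. **Decision.** Apply the stopping rule.

## 4 Confidence Bounds for Gaps

In attempt $j$, a *certified interval* of price $b\ge1$ for an arm has half-width $\sqrt{L/b}$. Its center is the average of $\lceil C_0b\log(Kj/\delta)/L\rceil$ fresh samples. It is *valid* if it contains the arm's mean. An attempt gives up rather than form more than $C_0Kj^2$ such intervals.

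If all intervals are valid, an open interval centered at $y$ and free of means has length at most
$$\mathtt U\Delta(y)=2\min_{[l,h]\text{ certified}}\max(y-l,\ h-y).$$

Lower bounds on a gap, and bounds on the extreme means, come from elimination.

**Sweep$(z)$.** All arms start active. In round $i=0,1,\dots$, each active arm gets a certified interval of price $4^iB/K$. An arm is then dropped if another interval of this round lies strictly between its own interval and $z$. For finite $z$, it is also dropped if its interval is farther than $s_*$ from $z$. The sweep ends when no arm is active, or before its total price would exceed $2B$.

**Stopping rule.** Call $\nu\in\mathbb R^K$ *consistent* if each $\nu_a$ lies in all certified intervals of arm $a$. If consistent vectors exist and all of them are instances with the same answer, return that answer.

## 5 Analysis

We first state the two guarantees and then explain them.

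**Theorem 1.** MaxGapRace is $\delta$-correct.

**Theorem 2.** On every instance with $\Delta\le1$, MaxGapRace satisfies
$$\mathbb E_\mu[\tau]\le C\Big(\log\kappa+\frac{\log\log(e/\epsilon(\mu))}{L}\Big)\,\mathrm{OPT}(\mu,\delta).$$

The proof starts from a near-optimal algorithm $\mathcal A$ for $\mu$. Its sample counts near $p$ and $q$ determine a length $g<\Delta$ up to which it verifies the largest gap. It must therefore gather evidence that every interval of length $g$ inside a cluster contains a mean. This has two costs.

The first is to select a suitable arm among those near the interval. The algorithm $\mathcal A$ can choose the best trade-off between the number of arms and the precision. Knockout matches all trade-offs at once, at a factor $\log\kappa$.

The second is to find the nearby arms at all. This work is shared between intervals, so a region must be searched until its unluckiest interval has been served. With $k$ intervals, this brings a coupon-collector factor $\log k$. Lemma 6 shows that $\mathcal A$ pays this factor too, even at constant $\delta$, and that the payments at different scales add up. Our only loss on this work is the factor $\log\kappa$ in the rough estimates.

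The two losses apply to different samples, so they add rather than multiply.

## 6 Lower Bound

**Theorem 3.** For $\epsilon\le K^{-2}$,
$$\mathrm{CR}(K,\delta,\epsilon)\ge c\Big(\log\kappa+\frac{\log\log(1/\epsilon)}L\Big).$$

*Proof outline.* Take $m_j=4^j$ and $\theta_j=2^{-j}/K$ for order $\log\kappa$ values of $j$. By (1), every $\mu^{m_j,\theta_j}$ has $\mathrm{OPT}=O(K^3)$. To distinguish the $j$th instance from $(0,1,2,\dots,2)$, an algorithm must examine a fraction of order $1/m_j$ of the crowd to precision $\theta_j$. This costs order $K^3$ for each $j$, and the costs add. The second term comes from varying $\theta$ in $\mu^{K-2,\theta}$. Appendix E has the details.

On the first family, $\theta_j^{-2}\log\log(1/\theta_j)=o(K^3)$. Hence the additive term that suffices for best-arm identification [6, 7] cannot absorb the factor $\log K$.

## 7 Conclusion

Theorems 2 and 3 determine the optimal competitive ratio of the MaxGap bandit for every $K\ge3$ and $\delta\le0.1$. The cost analysis assumes Gaussian noise and $\Delta\le1$. We have not optimized the constants or the running time.

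## A Details for Section 1.2: Upper Bounds on OPT

**Lemma 1.** Inequality (1) holds. Also, $\mathrm{OPT}(\mu,\delta)\le CK\log(K/\delta)/\epsilon(\mu)^2$ whenever $\epsilon(\mu)\le1$.

*Proof.* Run independent trials, alternating with a companion. Trial $i\ge1$ forms intervals that are jointly valid with probability $1-\delta2^{-i-1}$, and applies the stopping rule. This algorithm is $\delta$-correct. Trial costs grow at most linearly in $i$. So it suffices to give a trial of the stated cost that stops with probability at least $1/2$ on every relabeling.

For the second claim, give every arm an interval of half-width $\epsilon(\mu)/10$.

For (1), first give every arm an interval of half-width $1/20$. This costs $O(K\log(K/\delta))=O(L/\theta^2)$. Draw $2^{\lceil\log_2(4K/m)\rceil}$ players uniformly from the $K-2$ arms with the highest estimates. If the intervals are valid, some player has mean $2-\theta$ with probability at least $1-e^{-4}$.

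Play a knockout in which the lower average wins and round $t$ uses $\lceil C(3/2)^t/\theta^2\rceil$ samples per player. It costs $O(K/(m\theta^2))$. A union bound along that player's path shows that the winner has mean $2-\theta$, except with probability $0.1$.

Finally, give the winner and the two lowest arms intervals of half-width $\theta/10$. If all intervals are valid, every consistent vector has first gap at least $1-2\theta/5$ and all other gaps at most $1-3\theta/5$. ∎

## B Details for Section 4: Sweeps

Let $d_a$ be the distance from $\mu_a$ to $\{p,q\}$. Let $e_a$ be its distance to the nearer of the extreme means $\mu_{\min},\mu_{\max}$.

**Lemma 2.** Suppose all certified intervals are valid.

(a) If $B\ge C\sum_aL/(e_a+\Delta)^2$, then after stage 1 every consistent vector has all entries in $[\mu_{\min}-\Delta/10,\ \mu_{\max}+\Delta/10]$.

(b) Let $\eta>0$, $\Delta<s_*<16\Delta$, $|z-\frac{p+q}2|\le\Delta/100$ and $B\ge C\sum_aL/(d_a+\eta)^2$. After Sweep$(z)$, every consistent vector is at least $q-\eta/4$ on $C_1$ and at most $p+\eta/4$ on $C_2$.

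*Proof.* Let $w$ be the half-width in a round. Each interval lies within $2w$ of its mean.

(a) In Sweep$(+\infty)$, the interval of a dropped arm lies below $\mu_{\max}$, so a top arm is never dropped. Hence arm $a$ is dropped once $4w<\mu_{\max}-\mu_a$. It suffices to complete the first round with $w\le\Delta/20$. Round $0$ has price $B$. The later rounds up to that one charge arm $a$ a geometric sum of at most $CL/(e_a+\Delta)^2$, so the total is at most $2B$. The other sweep is symmetric.

(b) Under either rule, a dropped arm of $C_1$ has its interval above $q$, and a dropped arm of $C_2$ has its interval below $p$. So arms at $p$ and $q$ are never dropped. Arm $a$ is dropped once $w<d_a/200$: by the first rule if $d_a\le32\Delta$, and by the second otherwise. As in (a), the first round with $w\le\eta/8$ is completed. ∎

## C Details for Section 5: Accuracy

*Proof of Theorem 1.* Given the past, a certified interval is invalid with probability at most $2(\delta/(Kj))^{C_0/2}$. For large $C_0$, attempt $j$ therefore has an invalid interval with probability at most $\delta/(100j^2)$. If all intervals are valid, then $\mu$ is consistent and any answer returned is correct. The companion adds error at most $\delta/2$ and ensures termination. ∎

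## D Sample Complexity: Proof of Theorem 2

Fix $\mu$ with $\Delta\le1$. Relabeling the arms uniformly at random makes any algorithm *symmetric*, that is, equivariant under relabelings. Fix a symmetric $\delta$-correct $\mathcal A$ such that
$$N_a=\mathbb E_\mu T_a,\qquad N=\sum_aN_a\le2\,\mathrm{OPT}(\mu,\delta).$$
In this appendix $T_a$ always refers to $\mathcal A$.

**Lemma 3.** We have $N\ge0.3K$, and an attempt with $B\ge CN$ returns an answer with probability at least $0.9$.

*Proof of Theorem 2.* A knockout has $O(\log\kappa)$ rounds with $n\ge L'$, each costing $C_0b$. The costs of its later rounds decrease geometrically. Also $\log K\le\log\kappa+\log L$, so $(\log K)/L=O(\log\kappa)$.

An attempt has total step budget $O(B)$ and makes $O(1)$ sweeps. Hence attempt $j$ always uses $O(2^j(\log\kappa+(\log j)/L))$ samples.

Let $j_0$ be the first index to which Lemma 3 applies. Attempt $j_0+i$ is reached with probability at most $10^{-i}$, so
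$$\mathbb E_\mu\tau\le CN\big(\log\kappa+(\log j_0)/L\big).$$
By Lemma 1, $\log j_0\le C(\log K+L+\log\log(e/\epsilon(\mu)))$, and the theorem follows. ∎

The rest of this appendix proves Lemma 3. Sections D.1 and D.2 give lower bounds on what $\mathcal A$ spends. Sections D.3–D.5 turn them into budgets that suffice for our tasks. Section D.6 adds these budgets up.

### D.1 Alternatives and Windows

For mean vectors $\nu,\nu'$, put $V=\sum_aT_a(\nu_a-\nu'_a)^2$. If an event $F$ implies that the run is finite and $V\le v$, then
$$\mathbb P_{\nu'}(F)^2\le e^{v}\,\mathbb P_\nu(F).\tag{3}$$
This follows from Cauchy–Schwarz, because the squared likelihood ratio of $\nu'$ to $\nu$ equals $e^V$ times the likelihood ratio of $2\nu'-\nu$ to $\nu$.

Let $E$ be the event that $\mathcal A$ returns $(C_1,C_2)$. Call $\nu$ an *alternative* if it is not an instance with this answer. An alternative is a limit of instances with other answers: lower $C_1$ slightly and perturb. Continuity at each finite horizon gives $\mathbb P_\nu(E)\le\delta$. So for an alternative $\nu$ and any $\nu'$,
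$$\mathbb P_{\nu'}(E,\ V\le L/2)\le\delta^{1/4}<0.6.\tag{4}$$
With $\nu'=\mu$, this gives $\mathbb P_\mu(V>L/2)\ge0.3$ and $\mathbb E_\mu V\ge L/7$.

Moving arm $a$ to the far end of $(p,q)$ produces an alternative. Hence $N_a\ge0.3$ and $N_a(d_a+\Delta)^2\ge L/7$. Moving it $3\Delta$ beyond an extreme mean also produces an alternative, unless it forms a cluster alone, in which case $d_a=0$. In either case $N_a(e_a+3\Delta)^2\ge L/7$.

Let $\eta$ be the largest number in $(0,\Delta/10]$ for which some arm $a_0$ satisfies $N_{a_0}(d_{a_0}+\eta)^2\le L/400$. Then every arm satisfies
$$N_a\ge cL/(d_a+\eta)^2,\qquad N_a\ge cL/(e_a+\Delta)^2.\tag{5}$$
The event $F_0=\{T_{a_0}(d_{a_0}+\eta)^2\le L/4\}$ has $\mathbb P_\mu(F_0)\ge0.99$.

Put $g=\Delta-\eta$. A *window* is an interval $W_y=(y-g/2,y+g/2)$ contained in $[q-\eta,\ \mu_{\max}+\Delta/10]$ or in $[\mu_{\min}-\Delta/10,\ p+\eta]$. Let $\mathcal Y$ be the set of window centers. To *empty* a window, move $a_0$ to distance $\eta$ inside $(p,q)$ on its own side, and push every other mean in the window to the nearer endpoint.

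Emptying a window $W$ produces an alternative. To see this, suppose $W$ belongs to the upper cluster. An arm at $\mu_{\max}$ has $d_a\ge0.7\Delta$ and $N_a\ge L/(63\Delta^2)$, so it is not $a_0$. It ends at or above $\sup W$. An arm at $q$ ends at or below $\min(q,\inf W)$. Thus $C_1$ contains a gap of length at least $g$, while the clusters are at most $g$ apart. The argument still applies if arms other than $a_0$ and the cluster's two extreme arms were first relocated within the cluster's convex hull.

Call $W$ *$(m,k)$-fragile* if there is a set $G$ of at most $m$ arms in $W$ such that
$$\mathbb P_\mu\Big(\sum_{a\notin G}T_a\operatorname{dist}(\mu_a,W^c)^2>L/4\Big)\le\frac{0.01}k .$$
By (4), no window is $(0,1)$-fragile. Markov's inequality then gives the first bound below. The second follows by packing disjoint windows and using (5):
$$\sum_{a:\,\mu_a\in W}N_a\ge cL/\Delta^2,\qquad N\ge cL(\mu_{\max}-\mu_{\min})/\Delta^3 .\tag{6}$$

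### D.2 The Cost of Searching a Region

Realize the samples of arm $a$ as the unit increments of $X_a(t)=\mu_at+\xi_a(t)$, where the $\xi_a$ are independent Brownian motions. Taking a sample runs that arm's clock for one unit, and only one clock runs at a time. Put
$$R_a=\max\big(T_a,\ \sup_{t\le T_a}\xi_a(t)^2\big).$$
Doob's inequality gives $\mathbb ER_a\le5\,\mathbb ET_a$.

Fix parameters $(z,s,\lambda)$. Give each arm an independent exponential alarm of rate $\lambda$ on its own clock, unseen by $\mathcal A$. Let $\zeta_a$ be the first $t$ at which $t=s^{-2}$, or $|X_a(t)-zt|=2/s$, or the alarm rings. The arm is *exposed* when its clock reaches $\zeta_a$.

Up to $\zeta_a$, the likelihood ratio between any two means in $[z-s,z+s]$ lies in $[e^{-5},e^5]$. If $\mu_a$ lies in this interval, exposure requires an alarm or $R_a\ge s^{-2}$.

**Lemma 4.** If $\mu_a,\mu_{a'}\in[z-s,z+s]$, then
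$$\mathbb P_\mu(a\text{ is exposed})\le C\big(\mathbb P_\mu(R_{a'}\ge s^{-2})+\lambda N_{a'}\big).$$
In particular, $\mathbb E_\mu\min(1,s^2T_a)\le Cs^2N_{a'}$ whenever $s\ge|\mu_a-\mu_{a'}|$.

*Proof.* The bracket bounds the probability that $a'$ is exposed. For $a\ne a'$, consider the event that $a$ is exposed while $a'$ is still unexposed. Swapping the two means changes its probability by a factor of at most $e^{10}$. By symmetry, its probability after the swap is at most $\mathbb P_\mu(a'\text{ is exposed})$. This proves the first claim.

For the second, take $z=\mu_a$ and $\lambda=s^2$. The alarm of $a$ rings during the run with probability $\mathbb E(1-e^{-s^2T_a})\ge\frac12\mathbb E\min(1,s^2T_a)$. ∎

**Lemma 5.** Consider a run cut at a bounded stopping time, under a law $Q$ in which some disjoint blocks of $h$ arms all have mean $y\in[z-s,z+s]$. Let $\Lambda$ be the likelihood ratio for giving one independently and uniformly chosen arm in each block $i$ a mean $x_i\in[z-s,z+s]$. Let $f_i$ be the exposed fraction of block $i$, and put
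$$u=\sum_i\mathbb E_Qf_i,\qquad v=\frac{s^2}{h^2}\sum_{a\text{ in a block}}\mathbb E_Q\min(T_a,\zeta_a).$$
Then for $t>0$,
$$Q(\Lambda<e^{-t})\le Q(\max_if_i>\tfrac12)+C(u+v)/t+Cv/t^2 .$$

*Proof.* We have $\Lambda=\prod_i\frac1h\sum_{a\in\text{block }i}\ell_a$, where $\ell_a$ is the likelihood ratio of $x_i$ to $y$ for the observed path of $a$. Let $\ell_a^\circ$ be $\ell_a$ frozen at exposure, and put $M_i=\frac1h\sum_{a\in\text{block }i}(\ell_a^\circ-1)$.

The martingales $\ell_a^\circ-1$ are orthogonal, because only one clock runs at a time. Each has quadratic variation at most $Cs^2\min(T_a,\zeta_a)$. Hence $\mathbb E(\sum_iM_i)^2=\sum_i\mathbb EM_i^2\le Cv$.

Suppose every $f_i\le\frac12$, and discard the exposed arms from the $i$th factor. What remains is at least $e^{-5}/2$ and within $e^5f_i$ of $1+M_i\in[e^{-5},e^5]$. Therefore
$$-\log\Lambda\le-\sum_iM_i+C\sum_i(M_i^2+f_i).$$
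Apply Chebyshev's inequality to the first sum and Markov's inequality to the second. ∎

Let $\rho_0\ge16$ be a large absolute power of two. A *region* is an interval $I=[z-s,z+s]$, where $s=\rho\Delta$ is a power of two, $\rho\ge\rho_0$, and $z\in\frac s2\mathbb Z$. Let $n_I$ count the arms in $I$, and write $s_I$ for its radius. The region is *inner* if $[z-2s,z+2s]$ lies in the convex hull of one cluster. With $\lambda=s^2/\sqrt\rho$, put
$$\omega_I=\sum_{a:\,\mu_a\in I}\big(\mathbb P_\mu(R_a\ge s^{-2})+\lambda N_a\big)+\rho^2\log\rho$$
for inner regions, and $\omega_I=n_I$ for the others. We claim that
$$\sum_Is_I^{-2}\omega_I\le CN.\tag{7}$$

Each arm lies in at most five regions of each radius. Summing over radii,
$$\sum_ss^{-2}\mathbb P_\mu(R_a\ge s^{-2})\le\tfrac43\mathbb E_\mu R_a\le CN_a,\qquad \sum_ss^{-2}\lambda N_a\le CN_a.$$
There are at most $2(\mu_{\max}-\mu_{\min})/s$ inner regions of radius $s$, so (6) bounds the contribution of the terms $\rho^2\log\rho$. An arm in a non-inner region has $\min(d_a,e_a)\le3s$, so (5) bounds the rest. This proves (7).

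**Lemma 6.** If an inner region $I$ contains $k\ge1$ disjoint $(m,k)$-fragile windows, where $m\ge1$, then
$$n_I\min\big(1,\log(2k)/m\big)\le C\omega_I .$$

*Proof.* Since $k\le3\rho$, the claim is immediate if $n_I<m\rho^2$. Assume $n_I\ge m\rho^2$. Keeping only $\lceil k^{1/5}\rceil$ windows, we may also assume $k\le\rho^{1/4}$.

Suppose for a contradiction that
$$\omega_I/n_I\le\pi:=c_*\min(1,\log(2k)/m).$$
We choose the absolute constant $c_*$ small first, and then $\rho_0$ large. By Lemma 4, each arm in $I$ is exposed with probability at most $C\pi$. At least half of these arms have $N_a\le2\pi/\lambda$.

*Building a pool.* Let $W_1,\dots,W_k$ be the windows. Let $G_1,\dots,G_k$ be their exceptional sets, with $a_0$ removed. Put $h=\lceil\sqrt\rho\rceil$. At least $m\rho^2/4$ arms of $I$ have $N_a\le2\pi/\lambda$ and lie outside $\{a_0\}\cup\bigcup_jG_j$. Some subinterval of length at most $\Delta$ contains at least $m\rho/12\ge kmh$ of them. Choose a *pool* among these so that its union $S$ with all the $G_j$ has exactly $kmh$ arms.

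Choose $y\in I$ outside every $W_j$ and within $2\Delta$ of all pool means. A pool mean or an endpoint of a window will do. Let $\mu'$ be $\mu$ with the pool moved to $y$. At any finite horizon,
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le\tfrac12|S|\,\frac{2\pi}\lambda\,(2\Delta)^2\le8m\pi\rho^{-3/4}\le8\rho^{-3/4}\log\rho .$$

*An event that separates.* Put $D=C\pi|S|$ with $C$ large. For large $\rho_0$ we have $D\ge1$. Let $F$ be the event that all of the following hold:

- $E$ and $F_0$ occur, and $\tau\le100N$;
- at most $D$ arms of $S$ are exposed;
- $\sum_{a\notin S\cup\{a_0\}}T_a\operatorname{dist}(\mu_a,W_j^c)^2\le L/4$ for every $j$.

Then $\mathbb P_\mu(F)\ge0.86$, and Pinsker's inequality gives $\mathbb P_{\mu'}(F)\ge0.85$. Let $\mu^j$ be $\mu'$ with $G_j$ also moved to $y$. Emptying $W_j$ in $\mu^j$ and applying (4) gives
$$\mathbb P_{\mu^j}(F)<0.6\quad\text{for every }j.\tag{8}$$

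*Hiding the exceptional arms.* Cut the run at time $100N$, or as soon as more than $D$ arms of $S$ are exposed. The cut run determines $F$. Form disjoint blocks, each consisting of one arm of $\bigcup_jG_j$ and $h-1$ pool arms. Let $Q$ and $Q_j$ be the laws of the cut run under $\mu'$ and $\mu^j$, with the means shuffled uniformly and independently within each block.

Since $S$ lies in one cluster, $F$ is invariant under permutations of $S$. By symmetry, $Q(F)=\mathbb P_{\mu'}(F)$ and $Q_j(F)=\mathbb P_{\mu^j}(F)$. The ratio $\Lambda_j=dQ/dQ_j$ is that of Lemma 5 for the blocks of $G_j$.

Under $\mu^j$, the pool and $G_j$ form at least $|S|/2$ exchangeable arms, of which at most $2D$ are exposed. So any $t$ of them are all exposed with probability at most $\bar\pi^t$, where $\bar\pi=4D/|S|\le C\pi\le1/16$. The blocks of $G_j$ have the same joint law under $Q_j$ as under $\mu^j$.

For an arm in these blocks, $\lambda\,\mathbb E\min(T_a,\zeta_a)$ is the probability of exposure by alarm, which is at most $\bar\pi$. In Lemma 5 we therefore have
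$$u\le m\bar\pi,\qquad v\le m\bar\pi\sqrt\rho/h\le m\bar\pi,\qquad Q_j(\max_if_i>\tfrac12)\le m2^h\bar\pi^{h/2}\le16m\bar\pi2^{-h}.$$
Here $m\bar\pi\le Cc_*\log(2k)$. Taking $t=0.01\log(2k)$ gives
$$Q_j\big(\Lambda_j<(2k)^{-0.01}\big)\le0.01.\tag{9}$$

*The contradiction.* If $k<10^4$, then (9) gives $Q_1(F^c)\le0.01+(2k)^{0.01}\cdot0.15<0.2$. This contradicts (8).

If $k\ge10^4$, let $Y_j$ be the continuous $Q$-martingale $1/\Lambda_j$ stopped on reaching $\sqrt k$, and let $A_j$ be the event that it reaches $\sqrt k$. The $Y_j$ depend on disjoint sets of arms, so their covariations vanish and they are uncorrelated. Each has mean $1$ and second moment at most $\sqrt k$. Hence $\mathbb E_Q|k^{-1}\sum_jY_j-1|\le k^{-1/4}$.

Since $\Lambda_j$ is a $Q_j$-martingale, (9) and Markov's inequality after the hitting time give
$$\mathbb E_Q[Y_j1_{A_j}]=Q_j(A_j)\le0.01+(2k)^{0.01}/\sqrt k\le0.03.$$
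Finally, $Q_j(F)\ge\mathbb E_Q[Y_j1_F]-\mathbb E_Q[Y_j1_{A_j}]$. The average of $Q_j(F)$ over $j$ is therefore at least $0.85-0.1-0.03>0.6$, again contradicting (8). ∎

### D.3 Local Budgets and Priority Thresholds

At most four powers of two lie in $(\Delta,16\Delta)$. In this analysis a *cell* is a cell for any of these values of $s_*$.

A cell $Z$ with center $z$ has a *left list* of the arms in $[z-\Delta,z]$ and a *right list* of the arms in $(z,z+\Delta]$. Each list is ordered by distance from $z$, and we identify its arms with their positions $1,2,\dots$. Let $N_Z$ be the sum of $N_a$ over both lists. Then $\sum_ZN_Z\le CN$.

For $y\in Z\cap\mathcal Y$, define the *depth* of an arm as $\theta_a=\mu_a-(y-g/2)$ on the left list and $\theta_a=y+g/2-\mu_a$ on the right list. Depths are nonincreasing along each list. With $\theta^-=\max(-\theta,0)$, define for a list
$$H(\theta)=\sum_{a'}(\theta+\theta_{a'}^-)^{-2}\qquad(\theta>0).$$
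Given $\beta>0$, put $\theta_*=\sqrt{L/\beta}$. A list is *$(m,\beta)$-rich at $y$* if it has at least $m$ arms, $\theta_m\ge\theta_*$, and
$$\sum_{a:\,\theta_a\ge\theta_*}\frac1{H(\min(\theta_a,\theta_m))}\ge\frac1\beta .\tag{10}$$

**Lemma 7.** Let $m\ge0$, $k\ge1$ and $\beta\ge CkN_Z$. If neither list is $(m+1,\beta)$-rich at $y$, then $W_y$ is $(2m,k)$-fragile.

*Proof.* Let $G$ consist of those of the first $m$ arms of each list that lie in $W_y$. Every arm in $W_y$ is on a list and has $\operatorname{dist}(\mu_a,W_y^c)\le\theta_a$. The arms with $0<\theta_a<\theta_*$ satisfy $\sum N_a\theta_a^2\le LN_Z/\beta$.

Now take $a>m$ with $\theta_a\ge\theta_*$. Its list violates (10) at $m+1$, and each of the first $a$ terms of that sum is at least $1/H(\theta_a)$. Thus $H(\theta_a)>a\beta\ge2a\theta_a^{-2}$. The terms with $a'>a$ therefore make up at least half of $H(\theta_a)$.

For $a'>a$ we have $|\mu_a-\mu_{a'}|\le\theta_a+\theta_{a'}^-$, so Lemma 4 gives
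$$(\theta_a+\theta_{a'}^-)^{-2}\,\mathbb E_\mu\min(1,T_a\theta_a^2)\le CN_{a'}.$$
Summing over $a'>a$ yields $\mathbb E_\mu\min(1,T_a\theta_a^2)\le CN_Z/H(\theta_a)$. Summing this over all such $a$ yields at most $CN_Z/\beta$.

By Markov's inequality, except with probability $CN_Z/\beta$, the first group of arms contributes at most $L/8$ to $\sum T_a\theta_a^2$ and the second at most $1/4\le L/8$. ∎

For $Z$ meeting $\mathcal Y$ and $i\ge0$, put $\beta_{Z,i}=C2^iN_Z$ with the constant of Lemma 7. Let $m_{Z,i}$ be the least $m\ge0$ such that, at some $y\in Z\cap\mathcal Y$, neither list is $(m+1,\beta_{Z,i})$-rich. Then:

- some window centered in $Z$ is $(2m_{Z,i},2^i)$-fragile, and hence $m_{Z,i}\ge1$;
- at every $y\in Z\cap\mathcal Y$, some list is $(m_{Z,i},\beta_{Z,i})$-rich.

Now consider an attempt with $B\ge CN$, and regard all rough estimates as drawn in advance. An arm is *sound* if $|\hat\mu_a(s)-\mu_a|\le s$ for all levels $s\in[\Delta,16]$. These events are independent across arms.

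Put $x=\max(1,B\Delta^2/K)$. By (6), $B\Delta^2\ge L$, so only $O(\log\kappa)$ levels $s\ge\Delta$ have $Bs^2<K$. An arm is therefore unsound with probability at most
$$\sum_{s\ge\Delta}2\kappa^{-(C_0/2)\max(1,Bs^2/K)}\le f:=\kappa^{-C_0x/4}.$$
By (6), there are at most $C\kappa x$ nonempty lists. A given list has a prefix with an unsound majority with probability at most $\sum_{k\ge1}2^kf^{k/2}\le4\sqrt f$. For large $C_0$, with probability at least $0.99$,
$$\text{at most $L$ arms are unsound, and at least half of every prefix of every list is sound.}\tag{11}$$
From now on, condition on rough estimates that satisfy (11).

Put $v_{Z,i}=\min(1,C(i+1)/m_{Z,i})$ with $C$ large. Call $(Z,i)$ *regular* if, for both lists, all $v\in[v_{Z,i},1]$ and all positions $k\ge m_{Z,i}$,
$$\#\{a\le k:\ a\text{ sound},\ u_a\le v\}\ge vk/16,\qquad \#\{a\le k:\ u_a\le v\}\le8vk.\tag{12}$$

This fails with probability at most $8^{-i-1}$. If $v_{Z,i}=1$, it follows from (11). Otherwise, let $v$ and $k$ run over $2^\ell v_{Z,i}$ and $2^{\ell'}m_{Z,i}$, capped at $1$ and at the list length. At each such pair, Chernoff's inequality gives the bounds $vk/4$ and $2vk$, except with probability $2e^{-vk/16}$. A union bound and monotonicity give (12).

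Let $i_Z$ be the first regular index, so that $\mathbb P(i_Z\ge i)\le8^{-i}$. Write $\beta_Z,m_Z,v_Z$ for the values at $i_Z$. For cells that miss $\mathcal Y$, put $v_Z=1$ and $\beta_Z=0$.

Let $\mathcal W$ be the set of pairs $(a,s)$, with $s\ge\Delta$ a power of two, such that $a$ is unsound or $u_a\le v_Z$ for some cell $Z$ within distance $6s$ of $\mu_a$. Its price is $w=\sum_{(a,s)\in\mathcal W}s^{-2}$.

**Lemma 8.** $\mathbb E\sum_Z\beta_Z\le CN$ and $\mathbb Ew\le CN$.

*Proof.* The first claim follows from $\mathbb E2^{i_Z}\le C$. Unsound arms contribute at most $2L/\Delta^2\le CN$ to $w$.

For a region $I$, let $v_I$ be the largest $v_Z$ among cells whose $\Delta$-neighborhood lies in $I$. Assign a pair $(a,s)$ to the region of radius $\rho_0s$ whose center is nearest to $\mu_a$. If $a$ is sound and $(a,s)\in\mathcal W$, then $u_a\le v_I$. By (7), it suffices to prove
$$\mathbb E\,\#\{a:\ \mu_a\in I,\ u_a\le v_I\}\le C\omega_I.$$
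This is trivial unless $I$ is inner. In that case all the cells concerned lie in $\mathcal Y$.

Fix $i$. Lemma 6 with $k=1$ gives $n_Iv_{Z,i}\le C(i+1)\omega_I$ for each of these cells. Now take any $2^i$ cells whose fragile windows are disjoint. Lemma 6 with $k=2^i$ shows that the one with the largest $m_{Z,i}$ satisfies $n_Iv_{Z,i}\le C\omega_I$. Each window meets the windows of only $O(1)$ cells, so at most $C2^i$ cells violate this stronger bound. Therefore
$$n_I\,\mathbb Ev_I\le C\omega_I\Big(1+\sum_{i\ge0}2^i(i+1)8^{-i}\Big)\le C\omega_I.$$

The $k$th smallest priority in $I$ is below $k/(6n_I)$ with probability at most $\binom{n_I}k(k/(6n_I))^k\le2^{-k}$. So the expected count is at most $6n_I\mathbb Ev_I+\sum_kk2^{-k}\le C\omega_I$, since $\omega_I\ge1$. ∎

### D.4 The Knockout

**Lemma 9.** Let $1\le|S|\le256b$ and $D>0$. For $a\in S$ put $\theta_a=D-|\mu_a-x|$, and let $H_S(\theta)=\sum_{a\in S}(\theta+\theta_a^-)^{-2}$. Suppose that $\theta_*\ge\sqrt{L/b}$ and
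$$\sum_{a\in S:\,\theta_a\ge\theta_*}\frac b{b+H_S(\theta_a)}\ge10^{-7}.$$
Then the winner of Knockout$(S,x,b)$ has depth $\theta_a\ge\theta_*/4$ with probability at least $1/2$.

*Proof.* No constant $C$ or $c$ in this proof depends on $C_0$. Put $G(u)=2\Phi(u/\sqrt2)-1$, where $\Phi$ is the standard normal distribution function. The sum and the difference of two players' averages are independent. So, with $t$ samples each, depth $\theta$ beats depth $\theta'$ with probability
$$\psi_t(\theta,\theta')=\tfrac12+\tfrac12G\big(\sqrt t(\theta-\theta')\big)\,G\big(\sqrt t(2D-\theta-\theta')\big).$$
This is $\sqrt t$-Lipschitz in $\theta\le D$. It is increasing in $\theta$, since the distance of an average from $x$ grows stochastically with $|\mu_a-x|$. For $\theta\ge\theta'$,
$$2\psi_t-1\ge G\big(\sqrt t(\theta-\theta')\big)^2,\qquad 1-\psi_t\le e^{-t(\theta-\theta')^2/4}.$$

Let round $i=0,\dots,J-1$ use $t_i$ samples per player. Then $2^Jt_0=C_0b$ and $|S|t_0\le256b$. Let $\nu_i$ be the law of a player's depth after $i$ rounds. Opponents are independent, so $\nu_i=w_i\nu_0$, where
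$$w_0=1,\qquad w_{i+1}=2p_iw_i,\qquad p_i(\theta)=\int\psi_{t_i}(\theta,\theta')\,\nu_i(d\theta').$$
Each $w_i$ is increasing.

Let $P_i=\nu_i[\theta_*/4,\infty)$, and suppose $P_J<1/2$. We have
$$P_{i+1}-P_i=\iint_{\theta'<\theta_*/4\le\theta}(2\psi_{t_i}-1)\,d\nu_i\,d\nu_i\ge0,$$
so every $P_i<1/2$. Put $h_i=\frac12\max(\theta_*,t_i^{-1/2})$ and $\sigma_i=\nu_i[h_i,\infty)$. The same identity gives $P_{i+1}-P_i\ge c\sigma_i$, and hence $\sum_i\sigma_i\le C$.

Fix $\theta\in[\theta_*,D]$. Then $p_i(\theta)\ge1/4$, so $V_i=2^it_0/w_i(\theta)$ satisfies
$$V_{i+1}=V_i/p_i(\theta)\le V_i\big(1+4(1-p_i(\theta))\big).$$

*Rounds with $n\ge L'$.* Here $t_i=2^it_0$, so $\log w_i$ is $C\sqrt{t_i}$-Lipschitz on $[\theta_*,D]$. Together with monotonicity, this gives $w_i(\theta')\le Cw_i(\theta)$ for all depths $\theta'<h_i$. Hence
$$V_{i+1}\le(1+4\sigma_i)V_i+C\int_{\theta'<h_i}t_i\,e^{-t_i(\theta-\theta')_+^2/4}\,\nu_0(d\theta').$$
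For fixed $\theta'$, the integrands sum over $i$ to at most $C(\theta+(\theta')^-)^{-2}$. If $\theta'\le\theta/2$, this holds because the $t_i$ double. If $\theta'>\theta/2$, it holds because $\theta'<h_i$ forces $t_i<\theta^{-2}$.

*Rounds with $n<L'$.* Here $t_i\theta_*^2\ge\sqrt{L'/n}\ge1$, so $h_i=\theta_*/2$ and
$$1-p_i(\theta)\le\sigma_i+e^{-\sqrt{L'/n}/16}.$$
These bounds have a bounded sum.

Combining the two phases gives $C_0b/w_J(\theta)=V_J\le C(t_0+H_S(\theta)/|S|)$. Thus
$$1\ge\sum_{a:\,\theta_a\ge\theta_*}\frac{w_J(\theta_a)}{|S|}\ge cC_0\sum_{a:\,\theta_a\ge\theta_*}\frac b{b+H_S(\theta_a)},$$
which is false for large $C_0$. ∎

### D.5 Successful Steps

We track two kinds of task:

- *Scale tasks* $(z,s)$ with $\Delta\le s\le1$ and $z\in s\mathbb Z\cap[\mu_{\min}-\Delta/10,\ \mu_{\max}+\Delta/10]$. Attach to each a cell $Z\ni z$. Its *goal* is a certified interval in $[z-2s,z+2s]$.
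- *Race tasks* $(z,s)$ of cells $Z$ that meet $\mathcal Y$. The goal is $\mathtt U\Delta(y)<g$ for all $y\in Z\cap\mathcal Y$.

For a tracked task, let $n$ count the arms with $u_a\le v_Z$ that pass $(z,s)$. Put $\beta=(L+n)s^{-2}$, and add $\beta_Z$ for a race task. The corresponding pairs $(a,s)$ lie in $\mathcal W$, and each pair passes for only $O(1)$ tasks. By (6) and Lemma 8,
$$\mathbb E\sum_{\text{tracked tasks}}\beta\le CN.\tag{13}$$

A step is *short* if its purchase limit halts it at an arm with $u_a\le v_Z$. It is *eligible* if it is not short and $b\ge C\beta$, for a large $C$. In an eligible step, $S$ consists of all passing arms with $u_a\le v$, for some $v\in[v_Z,1]$. Since estimates are stored, all later steps of that task are also eligible.

**Lemma 10.** Given the past, an eligible step has an event of probability at least $15/16$, determined by its knockouts, on which the task's goal is met provided the certified intervals are valid. On this event we say the step *wins*.

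*Proof.* In each application of Lemma 9 below, eligibility gives $\sqrt{L/b}\le\theta_*/10$. A valid interval of a winner with depth at least $\theta_*/4$ then lies in $(x-D,x+D)$. Five repetitions produce such a winner with probability at least $31/32$. Recall that $|S|\le bs^2$.

*Scale tasks.* The set $S$ contains an arm within $\Delta\le s$ of $z$. If $Z$ meets $\mathcal Y$, apply (12) to the first $m_Z$ arms of a rich list, all of which lie in a window centered in $Z$. Otherwise $v_Z=1$, and an arm nearest the center of $Z$ heads a list and is sound by (11). Now apply Lemma 9 with $x=z$, $D=2s$ and $\theta_*=s$, using $H_S(s)\le b$.

*Race tasks.* Let $r=s/1000$ be the cell length, so that $g/2>28r$. Suppose first that $S$ contains an arm within $g/2-2r$ of $z$. Apply Lemma 9 with $x=z$, $D=g/2-r$ and $\theta_*=r$, using $H_S(r)\le10^6b$. The resulting interval lies in every $W_y$ with $y\in Z$.

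Suppose now that $S$ contains no such arm. Take $y\in Z\cap\mathcal Y$ at which the left list is $(m_Z,\beta_Z)$-rich. Put $x=z-2r$, $D=x-(y-g/2)$ and $\theta_*=\sqrt{L/\beta_Z}$. Then $(x-D,x+D)\subset W_y$.

For arms of $S$ on the left list, the depth in Lemma 9 equals the depth of Section D.3. All other arms of $S$ have depth below $-r$, and together they contribute at most $10^6b$ to $H_S$.

The summands of $H$, and those of (10) extended by zero, are nonincreasing along the list and constant on its first $m_Z$ positions. Sound arms on the list pass $(z,s)$. Summation by parts with (12) therefore gives
$$H_S(\theta)\le10^6b+8vH(\theta),\qquad\sum_{a\in S:\,\theta_a\ge\theta_*}\frac b{8vH(\theta_a)}\ge\frac b{128\beta_Z}\ge1 .$$
Hence the sum in Lemma 9 is at least $1/(10^6+2)$, and the lemma applies.

As $y$ varies, the success events form a finite nested family, since each bounds the winner's distance from the same $x$. So with probability at least $31/32$ the step handles every $y$ at which the left list is rich. The target $z+2r$ does the same for the right list. Every $y\in Z\cap\mathcal Y$ has a rich list, so the lemma follows. ∎

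### D.6 Proof of Lemma 3

The bound $N\ge0.3K$ was shown in Section D.1.

*Total budget.* Let $\Sigma$ be the total budget of the steps made on tracked tasks, up to and including each task's first win. A short step of budget $b$ spends more than $b-s^{-2}\ge b/2$, all of it on pairs in $\mathcal W$. No pair is bought twice, so the budgets of all short steps sum to at most $2w$.

For one task, the budgets up to and including its first eligible step sum to at most $C$ times the sum of its $\beta$ and its short budgets. After that, budgets double while each step wins with probability at least $15/16$. This multiplies the expected total by at most a constant. By (13) and Lemma 8, $\mathbb E\Sigma\le CN$.

For $B\ge CN$, with probability at least $0.97$, (11) holds, all certified intervals are valid, and $\Sigma<B/4$. Assume these events.

*Stage 1.* By (5) and Lemma 2(a),
$$[\mu_{\min},\mu_{\max}]\subset[\alpha_-,\alpha_+]\subset[\mu_{\min}-\Delta/10,\ \mu_{\max}+\Delta/10].$$

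*Stage 2.* At levels $s\ge\Delta$, every step is counted in $\Sigma$, and the next budget is at most $\max(2/\Delta^2,2\Sigma)\le B/2$. So all these levels are completed. No level $s\le\Delta/8$ can be completed, since the grid point nearest $(p+q)/2$ is farther than $2s$ from every mean. Hence $\Delta<s_*<16\Delta$.

It follows that the attempt has $O(K+j)$ tasks, each with at most $j$ steps, and $O(1)$ sweeps, each with $O(Kj)$ intervals. So the limit of $C_0Kj^2$ intervals is not reached.

*Stage 3.* Let $Z_0$ be a cell containing $(p+q)/2$. At that point $\mathtt U\Delta\ge\Delta>g$ throughout. A tracked cell whose goal is unmet has had no win. It has therefore used less than $B/4$ and is live.

While $Z_0$ is live or some goal is unmet, the chosen cell thus has $\max\mathtt U\Delta\ge g$. Either its goal is unmet, and the step is counted in $\Sigma$, or the cell is not contained in $\mathcal Y$.

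The set $[\alpha_-,\alpha_+]\setminus\mathcal Y$ is covered by three intervals of total length at most $3\Delta$. So there are at most $3006$ cells of the second kind, and each uses at most $2B$. The limit $10^4B$ cannot intervene. The stage therefore ends with all its goals met and with the sweep of $Z_0$ done.

*Stage 4.* Let $\nu$ be consistent. By (5) and Lemma 2, its entries lie in $[q-\eta/4,\ \mu_{\max}+\Delta/10]$ on $C_1$ and in $[\mu_{\min}-\Delta/10,\ p+\eta/4]$ on $C_2$. The clusters are thus more than $g$ apart.

A gap of length at least $g$ inside a cluster would contain a window. But every window contains a certified interval, and hence an entry of $\nu$. So $\nu$ is an instance with answer $(C_1,C_2)$, and the attempt returns this answer. ∎

## E Details for Section 6: Proof of Theorem 3

Symmetrizing an algorithm does not increase its worst-case ratio, so let $\mathcal A$ be symmetric and $\delta$-correct. Its ratio is at least $1$. It therefore suffices to prove each of the two terms when that term exceeds a large constant.

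Put $n=K-2$ and $\mu^0=(0,1,2,\dots,2)$, and write $\mathbb P_0$ for the law under $\mu^0$. Let $E$ be the event that $\mathcal A$ returns the first arm alone as the lower cluster. This is the correct answer for every $\mu^{m,\theta}$, and $\mu^0$ is an alternative. So $\mathbb P_0(E)\le0.1$.

**The term $\log\kappa$.** Put $J=\lfloor\frac12\log_4(n/L)\rfloor$, and let $m_j=4^j$ and $\theta_j=2^{-j}/K$ for $1\le j\le J$. The instance $\mu^{m_j,\theta_j}$ has margin $\theta_j\ge K^{-2}\ge\epsilon$. Since $Lm_j\le K$, (1) gives $\mathrm{OPT}\le CnK^2$.

Suppose $\mathcal A$ has expected cost at most $c_*JnK^2$ on all these instances, for a small absolute constant $c_*$. Cut its run at time $10c_*JnK^2$, and let $F$ be the event that $E$ has occurred by then. On each of the instances, $F$ has probability at least $0.8$.

Under $\mathbb P_0$, symmetry gives $\mathbb E_0T_a\le10c_*JK^2$ for each crowd arm in the cut run. Hence
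$$\sum_{j=1}^Jm_jK^2\,\mathbb P_0(R_a\ge\theta_j^{-2})\le\tfrac43\mathbb E_0R_a\le70c_*JK^2 .$$
Choose $j$ with $m_j\mathbb P_0(R_a\ge\theta_j^{-2})\le70c_*$.

Form $m_j$ disjoint blocks of $h=\lfloor n/m_j\rfloor\ge J$ crowd arms. Apply Lemma 5 with $z=y=2$, $s=\theta_j$, $x_i=2-\theta_j$, no alarms, and $t=1$. Here
$$u\le70c_*,\qquad \mathbb P_0(\max_if_i>\tfrac12)\le2u,\qquad v\le10c_*J/h\le10c_*.$$
For small $c_*$, this gives $\mathbb P_0(\Lambda<e^{-1})\le0.1$.

The mixture with likelihood ratio $\Lambda$ therefore gives $F^c$ probability at least $(0.9-0.1)/e>0.2$. But each of its components is a relabeling of $\mu^{m_j,\theta_j}$ within the crowd, and gives $F^c$ probability at most $0.2$. This contradiction shows that the ratio is at least $cJ\ge c\log\kappa$.

**The iterated logarithm.** For $\theta\in[\epsilon,\sqrt\epsilon]$, we have $\theta\le1/K$, and (1) gives $\mathrm{OPT}(\mu^{n,\theta},\delta)\le CL/\theta^2$. Suppose $\mathcal A$ has expected cost at most $M/\theta^2$ on all these instances, where $M\ge1$.

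By (4), the event $E\cap\{\tau\le\theta^{-2}\}$ has probability below $0.6$ under $\mu^{n,\theta}$. So
$$F_\theta=E\cap\{\theta^{-2}<\tau\le10M\theta^{-2}\}$$
has probability at least $0.2$ under $\mu^{n,\theta}$. By (3), $\mathbb P_0(F_\theta)\ge0.04e^{-10M}$.

These events are disjoint for $\theta^{-2}=(10M)^i/\epsilon$, where $0\le i\le\log(1/\epsilon)/\log(10M)$. Hence $\log(1/\epsilon)\le25e^{10M}\log(10M)$, which gives $M\ge c\log\log(1/\epsilon)$. The ratio is therefore at least $c\log\log(1/\epsilon)/L$. ∎
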